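# Learning All but a Few Vertices of a Causal Network from Pooled Interventions with Unknown Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a causal network on $p$ variables can be learned from the pooled, unlabeled data of $m$ interventions with unknown targets. He and Geng (2016) recover the subgraph on the vertices that are never manipulated, and this set may be empty. We first show that, for bounded in-degree and strong faithfulness, $\mathrm{poly}(m)\log p$ observations determine the skeleton and v-structures outside a set of $O(\log m)$ vertices, whatever the targets are. Next, for bounded degree and decay of correlations within interventions, we give an algorithm that runs in time $p^{O(t)}\mathrm{poly}(m)$ and errs on $O(t\,m^{O(1/t)})$ vertices, for any $t\le\lceil\log m\rceil$. In particular, polynomial time suffices for $O(m^{c})$ errors, for every fixed $c>0$. Finally we prove that the order $\log m$ is optimal, and that the trade-off is optimal for statistical query algorithms up to constant factors in $t$.

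## 1 Introduction

Causal networks are often learned from experiments, such as drug treatments, whose manipulated variables are unknown. When each experiment is small, it is natural to pool the data. He and Geng (2016, Section 3.2) prove that, under faithfulness and with exact tests, the pooled distribution gives the skeleton and v-structures on the set $O$ of vertices that no experiment manipulates. They suggest that much of the structure outside $O$ can be learned as well.

Later work treats the pool as a mixture. Saeed et al. (2020) describe the output of the FCI algorithm on a mixture of DAGs, in which the manipulated vertices are all joined to each other. Anandkumar et al. (2012) learn undirected structure by rank tests when the variables have more states than the mixture has components. Kumar and Sinha (2021) separate a mixture of interventions when the causal order and the observational distribution are available. Kumar et al. (2024) treat linear Gaussian models with a fixed number of components.

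The closest result is that of Mazaheri et al. (2026). For large discrete networks of degree $\Delta$, they recover the Markov equivalence class with $p^{O(\Delta^2\log m)}$ exact rank tests and an oracle for mixtures of products. Their guarantee is for generic parameters. It does not extend automatically to interventions that share mechanisms, since such pools form a null set, and its running time is not polynomial when $m$ grows with $p$.

In this paper, we give finite-sample guarantees that require no genericity, no separation between interventions and no restriction on the targets. Exact recovery is impossible in this generality, and we determine how many vertices must be lost. The answer is of order $\log m$, even when $O$ is empty. We also determine, up to constants in the exponent, how this number depends on the computing time. To our knowledge, this is the first polynomial-time guarantee outside $O$ for arbitrary interventions on variables with few states when $m$ grows polynomially with $p$. The main new tool is Lemma 2, on prediction by low-degree polynomials.

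Section 2 sets up the model. Section 3 presents two learning methods and proves their correctness. Section 4 gives the lower bounds, and Section 5 discusses what remains open.

## 2 Causal network model and pooled interventions

We first fix the notation and then describe the pooled data.

### 2.1 Causal network model

Let $G$ be a DAG on a set $X$ of $p$ variables, each with at most $q\ge2$ values. We write $pa(v)$ for the parents of $v$ and $X_B$ for the vector of variables in $B\subseteq X$. Distances are taken in the skeleton. The set $N_r(B)$ consists of the vertices within distance $r$ of $B$, and $F_r(B)=X\setminus N_r(B)$. A path $u-w-v$ with $u,v$ non-adjacent is an *unshielded triple*. It is a *v-structure* if $u\to w\leftarrow v$.

A learning method returns a skeleton $\hat G$ with marked v-structures. Its *error* $\mathrm{err}(\hat G,G)$ is the least number of vertices whose removal leaves $\hat G$ and $G$ with the same skeleton and v-structures.

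We write $H$ for entropy and $\mathrm{MI}$ for mutual information. Logarithms are natural.

### 2.2 Pooled data from interventions

There are at most $m$ interventions, where $m\ge2$. The $j$th replaces the conditional probabilities of an unknown target set $M_j$, possibly dropping some parents. Its distribution $P_j$ therefore still factorizes according to $G$. A hidden label $I$ equals $j$ with probability $\pi_j$, and we observe $N$ independent draws from
$$P_M=\sum_j\pi_jP_j .$$
Put $M=\bigcup_jM_j$ and $O=X\setminus M$. In our notation, the theorem of He and Geng gives $\mathrm{err}\le|M|$.

**Example 1.** Let $G$ have no edges, and let two interventions make all variables Bernoulli$(1/4)$ and Bernoulli$(3/4)$, respectively. In the pool, any two variables are dependent given any others. The PC algorithm returns the complete graph, with error $p-1$. For $p=2$ no method can do better, since a network with one edge and no manipulation produces the same distribution.

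For $Z\subseteq X\setminus\{u,v\}$, call $(u,v,Z)$ *active* if one of the following holds:

- $u$ and $v$ are adjacent;
- there is a v-structure $u\to w\leftarrow v$ with $w\in Z$;
- there is an unshielded triple $u-w-v$ that is not a v-structure, with $w\notin Z$.

**Assumption 1** (strong faithfulness of order $L$). For a constant $\gamma\in(0,1]$, we have $\mathrm{MI}(u;v\mid X_Z,I)\ge\gamma$ for every active $(u,v,Z)$ with $|Z|\le L$.

This is a discrete form of restricted strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013). It concerns the average dependence *within* interventions. An edge may be cut by many interventions, and its effects may cancel completely in $P_M$.

## 3 Structure learning beyond the unmanipulated vertices

Section 3.1 shows what the data determine when computation is not restricted. Section 3.2 gives the efficient method and the main theorem. Both methods are given $m$ and the constants in their assumptions.

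### 3.1 The information-matching method

Fix $d$, and put $n_0=\lfloor4\gamma^{-1}\log m\rfloor$ and $L=(d+2)(n_0+1)$. Let $\mathcal C$ be the class of models with in-degree at most $d$ and at most $m$ interventions that satisfy Assumption 1 of order $L$.

> **Algorithm 1.**
> 1. Compute the empirical value of $\mathrm{MI}(u;v\mid X_Z)$ for all $u,v$ and all $|Z|\le L$.
> 2. Return the skeleton and v-structures of any model in $\mathcal C$ whose pooled distribution matches all these values within $\gamma/4$.

The following lemma adapts the conditioning, or pinning, argument of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 1.** *Let two models in $\mathcal C$ have graphs $G$ and $G'$. If their pooled values of $\mathrm{MI}(u;v\mid X_Z)$ differ by at most $\gamma/2$ whenever $|Z|\le L$, then $\mathrm{err}(G',G)\le2(d+2)n_0$.*

**Proof.** Primes refer to the second model. Call a pair $\{u,v\}$ *discrepant* if it is non-adjacent in $G$ and either it is adjacent in $G'$, or some triple $u-w-v$ is unshielded in both graphs and is a v-structure in exactly one.

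Start with $T=\emptyset$ and scan the vertices $v$ in a topological order of $G$. If some earlier $u\notin T$ forms a discrepant pair with $v$, choose one such $u$, put $Z=T\cup pa(v)$, and replace $T$ by $Z\cup\{u,v\}$. At the end, $T$ meets every discrepant pair.

Consider one such step, with $|Z|\le L$. The set $Z$ contains $pa(v)$, and all of $Z\cup\{u\}$ precedes $v$. Hence $\mathrm{MI}(u;v\mid X_Z,I)=0$, and the chain rule gives
$$\mathrm{MI}(u;v\mid X_Z)\le \mathrm{MI}(v;I\mid X_Z).\tag{1}$$

The triple $(u,v,Z)$ is active in $G'$. This is clear if $u,v$ are adjacent there. Otherwise let $w$ be as in the definition. If $u\to w\leftarrow v$ in $G$, then $w$ comes after $v$, so $w\notin Z$. If not, then $w\in pa(v)\subseteq Z$, because $v\to w\to u$ contradicts the order. Thus $w\in Z$ exactly when the triple is a v-structure of $G'$. Assumption 1 and the chain rule now give
$$\gamma\le\mathrm{MI}'(u;v\mid X_Z,I')\le \mathrm{MI}'(u;v\mid X_Z)+\mathrm{MI}'(v;I'\mid X_Z,u).\tag{2}$$

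By (1), (2) and the hypothesis, $\mathrm{MI}(v;I\mid X_Z)+\mathrm{MI}'(v;I'\mid X_Z,u)\ge\gamma/2$. So the step lowers $H(I\mid X_T)+H'(I'\mid X_T)$ by at least $\gamma/2$. This sum starts at no more than $2\log m$, and the first $n_0+1$ steps would all have $|Z|\le L$. There are therefore at most $n_0$ steps, and $|T|\le(d+2)n_0$.

Exchanging the two models gives a second set $T'$. The skeletons and v-structures agree outside $T\cup T'$. ∎

**Theorem 1.** *There is a constant $C=C(d,q,\gamma)$ such that, for every model in $\mathcal C$ and $N\ge m^C\log(p/\delta)$, the output of Algorithm 1 satisfies*
$$\mathrm{err}(\hat G,G)\le 8(d+2)\gamma^{-1}\log m$$
*with probability at least $1-\delta$.*

**Proof.** Each quantity in Step 1 is a signed sum of four entropies of tables with at most $q^{L+2}=m^{O(1)}$ cells. Put $\alpha=(\gamma/(16q^{L+2}))^2$. By Hoeffding's inequality and a union bound, all cells are estimated within $\alpha$ with probability at least $1-\delta$. Since $|x\log x-y\log y|\le\sqrt\alpha$ when $|x-y|\le\alpha$, all values in Step 1 are then accurate within $\gamma/4$. The true model qualifies in Step 2, and Lemma 1 applies to it and the chosen model. ∎

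### 3.2 The surrogate-label method

Algorithm 1 searches over all models. We now replace this search by regression. For each small set of variables, we predict its distribution in the current, unknown intervention from a random sample of other variables. The predictions then take the place of $I$ in the independence tests.

In this section the skeleton has maximum degree at most $\Delta$, and $b=\Delta+2$.

**Assumption 2** (decay within interventions). There is a function $\varphi(r)\to0$ such that $\mathrm{MI}(X_B;X_{F_r(B)}\mid I)\le\varphi(r)$ whenever $|B|\le b$.

No rate is required. The pooled distribution need not have any decay, as Example 1 shows.

**Example 2.** Suppose that in each intervention each variable ignores its parents with probability at least $1-\kappa$, where $\kappa\Delta<1$. Generate the variables from independent noises, and fix $a<r$. Count the directed paths along which no variable ignores its parents. Except with probability $b(\kappa\Delta)^a+b(\Delta+1)^a(\kappa\Delta)^{r-a}$, the noises in $N_a(B)$ determine $X_B$ and the remaining noises determine $X_{F_r(B)}$. Since $X_B$ has boundedly many values, letting $a$ grow slowly with $r$ gives Assumption 2.

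We next choose the constants. Conditional mutual information is a bounded, uniformly continuous function of a probability table. So there is an $\varepsilon=\varepsilon(\Delta,q,\gamma)\in(0,1)$ with the following property.

$(*)$ If two random probability tables on the same at most $b$ variables have expected $\ell_1$ distance at most $7q^b\varepsilon^{1/4}$, then their expected values of any $\mathrm{MI}(u;v\mid X_Z)$ differ by at most $\gamma/4$.

Fix $r\ge1$ with $\varphi(r)\le\varepsilon$. For an integer $1\le t\le\lceil\log m\rceil$, put
$$\theta=\frac1{10b(\Delta+1)^r},\qquad K=\big\lceil e^{64/\varepsilon^2}m^{2/(\varepsilon t)}\big\rceil,\qquad \ell=(2t-1)b,\qquad R=(9K)^t.$$
Note that $R=m^{O(1)}$ uniformly in $t$. For $A\subseteq X$, let $\mathcal H(A)$ consist of the linear combinations of the indicators $1[X_T=x_T]$, with $T\subseteq A$ and $|T|\le\ell$, whose coefficients have absolute sum at most $R$. Write $Y_{B,x}=2\cdot1[X_B=x]-1$.

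> **Algorithm 2.** Split the data into two halves. Repeat Steps 1–3 independently $\lceil C_0\log(p/\delta)\rceil$ times, for a large constant $C_0$.
> 1. Draw $A\subseteq X$ by keeping each vertex independently with probability $\theta$.
> 2. For each nonempty $B$ with $|B|\le b$ and each $x$, fit $Y_{B,x}$ by least squares over $\mathcal H(A\setminus B)$ on the first half, to within $\varepsilon$ of the minimum. Clip the fit to $[-1,1]$ and round it to a multiple of $\varepsilon$. Let $J_B$ be the vector of rounded fits for all nonempty subsets of $B$ and all their values.
> 3. For each $(u,v,Z)$ with $|Z|\le\Delta$, put $B=\{u,v\}\cup Z$. Vote for $(u,v,Z)$ if the empirical value of $\mathrm{MI}(u;v\mid X_Z,J_B)$ on the second half is below $\gamma/2$.
>
> After all rounds:
>
> 4. Join $u$ and $v$ unless some $(u,v,Z)$ has a vote in a majority of the rounds. In that case record one such $Z$.
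> 5. Mark an unshielded triple $u-w-v$ as a v-structure if $w$ is not in the set recorded for $u,v$.

Steps 4 and 5 are the usual constraint-based rules (Spirtes et al., 2000). The work lies in showing that the regressions succeed.

The next lemma says that, among sufficiently many variables, one is predicted by a low-degree polynomial of the others almost as well as by the label. For conditionally independent variables and unrestricted predictors, this follows from Shannon's chain rule (compare Austin, 2020). That argument conditions on order $\log m$ variables. We use matrix entropy instead, so that a group of $K$ variables can account for $\log K$ units of entropy while adding only two to the degree. Telescoping over tensor factors is borrowed from proofs of quantum de Finetti theorems (Brandão and Harrow, 2013). The matrix $W_s$ below is close to the one underlying Audenaert's (2014) skew divergence.

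A *state* is a positive semidefinite matrix $\rho$ of trace one, and its entropy is $S(\rho)=-\mathrm{tr}\,\rho\log\rho$. We use four standard facts (Bhatia, 1997, Chapter V; Nielsen and Chuang, 2000, Section 11.3).

- (a) If $0\prec U\preceq U'$, then $\log U\preceq\log U'$.
- (b) For positive definite states, $\mathrm{tr}\,\sigma(\log\sigma-\log\sigma')\ge0$.
- (c) For states $\rho_j$ and a probability vector $\lambda$, $S(\sum_j\lambda_j\rho_j)\le H(\lambda)+\sum_j\lambda_jS(\rho_j)$.
- (d) The entropy of a state on a tensor product is at most the sum of the entropies of its marginals. The entropy of a state on $\mathbb R^K$ is at most $\log K$.

**Lemma 2.** *Let $K\ge2$ and $\Lambda=\log(K+1)$. Let $Y_{s,i}\in\{-1,1\}$, for $s\le t$ and $i\le K$, have any joint distribution with $I$. For some $(s,i)$ there is a polynomial $f$ in the other $tK-1$ variables, of degree at most $2t-1$ and with absolute coefficient sum at most $K^t$, such that*
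$$E(Y_{s,i}-f)^2\le E\,\mathrm{Var}(Y_{s,i}\mid I)+\frac{H(I)}{t\Lambda}+\frac4{\sqrt\Lambda}.$$

**Proof.** Let $Y_s=(Y_{s,i})_{i\le K}$. Define unit vectors $\psi_s=Y_s/\sqrt K$ and $\Psi_s=\psi_1\otimes\cdots\otimes\psi_s$, with $\Psi_0=1$. Define states
$$\rho_s=E\,\Psi_s\Psi_s^\top,\qquad\sigma_s=\rho_{s-1}\otimes \mathrm{Id}/K.$$
Since $\psi_s\psi_s^\top\preceq\mathrm{Id}$, we have $\rho_s\preceq K\sigma_s$. On the range of $\sigma_s$ put
$$W_s=\log(\sigma_s+\rho_s)-\log\sigma_s,$$
and extend $W_s$ by zero. By (a), and by (b) with $\sigma'=(\sigma_s+\rho_s)/2$,
$$0\preceq W_s\preceq\Lambda\,\mathrm{Id},\qquad \mathrm{tr}\,\sigma_sW_s\le\log2.\tag{3}$$
On this range $\sigma_s+\rho_s\succeq\rho_s+\lambda\,\mathrm{Id}$ for some $\lambda>0$, so (a) gives $\mathrm{tr}\,\rho_s\log(\sigma_s+\rho_s)\ge-S(\rho_s)$. The marginal of $\rho_s$ on its first $s-1$ factors is $\rho_{s-1}$. Hence
$$\mathrm{tr}\,\rho_sW_s\ge\log K+S(\rho_{s-1})-S(\rho_s).\tag{4}$$

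We now bound $S(\rho_t)$. Let $V_{s,j}=K^{-1}\sum_i\mathrm{Var}(Y_{s,i}\mid I=j)$, and let $V=t^{-1}\sum_{s,j}\pi_jV_{s,j}$. The state $E[\psi_s\psi_s^\top\mid I=j]$ is the sum of a matrix of rank at most one and a covariance matrix of trace $V_{s,j}$. By (c) and (d), its entropy is at most $\log2+V_{s,j}\log K$. Applying (c) to the mixture over $I$, and then (d), we get
$$S(\rho_t)\le H(I)+t\log2+tV\log K.$$
Summing (4) over $s$ and using $\log K\ge\Lambda-\log2$ gives
$$\frac1{t\Lambda}\sum_s\mathrm{tr}\,\rho_sW_s\ge1-V-\frac{H(I)}{t\Lambda}-\frac{2\log2}\Lambda.\tag{5}$$

To obtain predictors, define the random $K\times K$ matrix
$$Q_s=\Lambda^{-1}(\Psi_{s-1}\otimes\mathrm{Id})^\top W_s(\Psi_{s-1}\otimes\mathrm{Id}).$$
It depends only on $Y_1,\dots,Y_{s-1}$. By (3) and the definitions,
$$0\preceq Q_s\preceq\mathrm{Id},\qquad E\,\psi_s^\top Q_s\psi_s=\frac{\mathrm{tr}\,\rho_sW_s}\Lambda,\qquad \frac{E\,\mathrm{tr}\,Q_s}K=\frac{\mathrm{tr}\,\sigma_sW_s}{\Lambda}\le\frac{\log2}\Lambda.$$
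Let $D_s$ be the diagonal part of $Q_s$, and put $f_s=(Q_s-D_s)Y_s$. The coordinate $f_{s,i}$ does not involve $Y_{s,i}$. It is a sum of at most $K^{2s-1}$ monomials of degree $2s-1$, each with a coefficient of absolute value at most $K^{1-s}$. It therefore has the required form.

We have $(\mathrm{Id}-Q_s)^2\preceq\mathrm{Id}-Q_s$ and $\|D_s\psi_s\|^2\le\mathrm{tr}\,Q_s/K\le1$. So
$$\frac1K\|Y_s-f_s\|^2=\|(\mathrm{Id}-Q_s)\psi_s+D_s\psi_s\|^2\le1-\psi_s^\top Q_s\psi_s+3\sqrt{\mathrm{tr}\,Q_s/K}.$$
Take expectations and use (5) and Jensen's inequality. The average of $E(Y_{s,i}-f_{s,i})^2$ over $(s,i)$ is at most
$$V+\frac{H(I)}{t\Lambda}+\frac{2\log2}\Lambda+3\sqrt{\frac{\log2}\Lambda}\le V+\frac{H(I)}{t\Lambda}+\frac4{\sqrt\Lambda}.$$
Since $V$ is the average of $E\,\mathrm{Var}(Y_{s,i}\mid I)$, some pair $(s,i)$ satisfies the claim. ∎

For a nonempty set $B$ with $|B|\le b$, say that $A$ *resolves* $B$ if, for every $x$,
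$$\min_{f\in\mathcal H(A\setminus B)}E(Y_{B,x}-f)^2\le E\,\mathrm{Var}(Y_{B,x}\mid I)+\varepsilon .$$
Call $B$ *bad* if the random set $A$ of Step 1 fails to resolve it with probability greater than $1/10$. These notions do not depend on the data.

**Lemma 3.** *Some set $X_0$ of at most $10btK\theta^{-b}$ vertices meets every bad set.*

**Proof.** Suppose there are at least $10tK\theta^{-b}$ disjoint bad sets. Whether $A$ resolves $B$ depends only on $A\setminus B$, so it is independent of the event $B\subseteq A$. The expected number of these sets that lie in $A$ and are unresolved is therefore at least $tK$. Fix an $A$ with at least $tK$ such sets, select $tK$ of them, and choose for each a value $x$ that violates the inequality.

Apply Lemma 2 to these variables $Y_{B,x}$. By the choice of $K$, the last two terms in its bound add up to at most $\varepsilon$. A monomial of degree at most $2t-1$ in these variables expands into indicators on at most $\ell$ vertices, with absolute coefficient sum at most $9^t$. The polynomial in Lemma 2 thus belongs to $\mathcal H(A\setminus B)$, where $B$ is the predicted set. This is a contradiction.

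Now take $X_0$ to be the union of a maximal disjoint family of bad sets. ∎

The next lemma shows that the surrogate can replace the label. It also covers conditioning sets containing distant vertices at which the regression fails. For $B=\{u,v\}\cup Z$, let $B_1$ consist of the vertices reachable from $\{u,v\}$ by steps of distance at most $r$ within $B$. Then
$$B_1\subseteq N_{\Delta r}(\{u,v\}),\qquad B\setminus B_1\subseteq F_r(B_1).$$

**Lemma 4.** *Suppose that $A$ avoids $N_r(B)$ and resolves $B_1$, and that each fit in Step 2 has population risk within $3\varepsilon$ of the minimum over its class. Then, with the fits held fixed,*
$$\big|\mathrm{MI}(u;v\mid X_Z,J_B)-\mathrm{MI}(u;v\mid X_{Z\cap B_1},I)\big|\le\gamma/4.$$

**Proof.** Put $F=F_r(B_1)$ and $U=(J_B,X_{B\setminus B_1})$. Both $X_A$ and $U$ are functions of $X_F$. Let $\mu$, $\nu$ and $\omega$ be the conditional tables of $X_{B_1}$ given $I$, given $(I,X_F)$, and given $U$, respectively. By Assumption 2 and Pinsker's inequality,
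$$E\|\nu-\mu\|_1\le\sqrt{2\varepsilon}.\tag{6}$$

Fix $x$. Let $Y=Y_{B_1,x}$, let $g=E[Y\mid I]=2\mu(x)-1$, and let $f$ be the clipped fit. Clipping does not increase the risk, so $E(Y-f)^2\le E(Y-g)^2+4\varepsilon$. The difference $g-f$ is a function of $(I,X_F)$ bounded by $2$, and $|E[Y\mid I,X_F]-g|\le\|\nu-\mu\|_1$. Expanding the square and using (6),
$$E(g-f)^2\le4\varepsilon-2E(Y-g)(g-f)\le4\varepsilon+4\sqrt{2\varepsilon}\le10\sqrt\varepsilon.$$

Let $\hat\mu(x)=(1+\tilde f)/2$, where $\tilde f$ is the rounded fit for $x$. Then $E\|\hat\mu-\mu\|_1\le3q^b\varepsilon^{1/4}$. Since $\hat\mu$ is a function of $U$ and $\omega=E[\nu\mid U]$, Jensen's inequality gives $E\|\omega-\hat\mu\|_1\le E\|\nu-\hat\mu\|_1$. Hence
$$E\|\omega-\mu\|_1\le\sqrt{2\varepsilon}+6q^b\varepsilon^{1/4}\le7q^b\varepsilon^{1/4}.$$
Conditioning on $(X_{Z\cap B_1},U)$ is the same as conditioning on $(X_Z,J_B)$, so $(*)$ finishes the proof. ∎

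Combining these lemmas gives the main theorem.

**Theorem 2.** *Let $G$ have degree at most $\Delta$, and let Assumption 1 of order $\Delta$ and Assumption 2 hold. There is a constant $C=C(\Delta,q,\gamma,\varphi)$ such that, for every integer $1\le t\le\lceil\log m\rceil$ and $N\ge m^C\log(p/\delta)$, Algorithm 2 runs in time $O(p^{Ct}N^C)$ and the following hold with probability at least $1-\delta$.*

1. *Whatever the targets and the weights are,*
$$\mathrm{err}(\hat G,G)\le C\,t\,m^{C/t}.$$
2. *Suppose also that every mixture of the $P_j$ has $\mathrm{MI}(u;v\mid X_Z)\ge\gamma$ for all active $(u,v,Z)$ with $u,v\in O$ and $|Z|\le\Delta$. Then the skeleton and v-structures on $O$ are exactly correct.*

**Proof.** We first control the sampling errors. By Hoeffding's inequality, $O(R^4\varepsilon^{-2}\ell\log(pq/\delta))$ observations estimate all cell probabilities on at most $2\ell$ variables within $\alpha=\varepsilon/(7R^2)$, except with probability $\delta/3$. Every empirical risk in Step 2 is then within $(R^2+6R)\alpha\le\varepsilon$ of its population value. So all fits satisfy the risk condition of Lemma 4.

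Each $J_B$ takes a bounded number of values, and the second half of the data is independent of the fits. Except with probability $\delta/3$, all values in Step 3 are therefore estimated within $\gamma/5$.

For part 1, let $X_1=N_{\Delta r}(X_0)$, with $X_0$ from Lemma 3. Then $|X_1|\le Ct\,m^{C/t}$. Take $u,v\notin X_1$ and any $Z$ with $|Z|\le\Delta$. The set $B_1$ misses $X_0$, so it is not bad. Also $A$ meets $N_r(B)$ with probability at most $1/10$. Thus Lemma 4 applies in each round with probability at least $4/5$. By Hoeffding's inequality and a union bound, except with probability $\delta/3$ it applies in a majority of the rounds for every such $(u,v,Z)$.

Suppose that $u,v$ are non-adjacent, and name them so that $u$ is not a descendant of $v$. For $Z=pa(v)$ we have $Z\subseteq B_1$ and $\mathrm{MI}(u;v\mid X_Z,I)=0$. Since $\gamma/4+\gamma/5<\gamma/2$, this triple wins a majority.

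Suppose instead that $(u,v,Z)$ is active. Every common neighbor of $u,v$ that lies in $Z$ also lies in $B_1$, so $(u,v,Z\cap B_1)$ is active. By Assumption 1 and Lemma 4, $(u,v,Z)$ does not win a majority.

It follows that Step 4 gives the correct skeleton outside $X_1$ and records only inactive triples there. Step 5 then gives the correct v-structures outside $X_1$.

For part 2, take $u,v\in O$. In the same union bound we may require that, for every test, $A$ avoids $N_r(B)$ in a majority of the rounds. In such a round, apply (6) with $B$ in place of $B_1$ and take conditional expectations given $J_B$. The conditional table of $X_B$ given $J_B$ is within expected $\ell_1$ distance $\sqrt{2\varepsilon}$ of the table of the mixture $\sum_jP(I=j\mid J_B)P_j$.

Every such mixture has information at least $\gamma$ on active triples, by hypothesis. It has information zero when $u,v$ are non-adjacent, $u$ is not a descendant of $v$, and $Z=pa(v)$. The reason is that all $P_j$ share the mechanism of $v$ (He and Geng, 2016, Lemma 1). Property $(*)$ and the preceding argument give part 2.

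Finally, each round solves $p^{O(1)}$ least-squares problems over an $\ell_1$ ball of radius $R$ in dimension at most $(pq+1)^\ell$. Each needs $O(R^2/\varepsilon)$ Frank–Wolfe iterations (Jaggi, 2013). This gives the running time. ∎

**Remark.** For fixed $c>0$, a constant $t\ge C/c$ gives polynomial time and error $O(m^c)$. Thus, when $m$ is bounded by any fixed power of $p$, all but $O(p^{c})$ vertices are learned in polynomial time. The choice $t=\lceil\log m\rceil$ gives error $O(\log m)$. Part 2 retains the conclusion of He and Geng in finite samples, under a uniform version of their faithfulness assumption.

## 4 Lower bounds

A *statistical query* algorithm with tolerance $\eta$ sees the data only by asking for the means of functions with values in $[-1,1]$. Each answer may be wrong by up to $\eta$ (Kearns, 1998). Algorithm 2 can be run in this way with tolerance $m^{-O(1)}$, since it uses only frequencies of events.

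The construction below hides parities in a mixture, as Chen and Moitra (2019) do for density estimation. Its analysis follows the Fourier method of Blum et al. (1994).

**Theorem 3.** *Let $p=2n$ and $m=2^k$. Consider binary models of degree at most one that satisfy Assumption 1 of every order with $\gamma=0.03$, and Assumption 2 with $\varphi(r)=0$ for $r\ge1$.*

1. *If $k\le n$, every method has error at least $k/2$ with probability at least $1/2$ on some such model, even when it is given $P_M$ exactly.*
2. *Let $t\ge1$ be an integer with $16t\le\log m$, let $K=\lfloor16t\,m^{1/(16t)}/e\rfloor$, and suppose $K^4\le n$. Every algorithm making at most $p^t$ statistical queries of tolerance $p^{-t}$ has error at least $K/2$ with probability greater than $1/3$, for some such model and some valid answers.*

**Proof.** Arrange the variables in $n$ pairs $(u_i,v_i)$ with values $\pm1$. In the *null model* nothing is manipulated, and the edges are $u_i\to v_i$. Here $u_i$ is a fair sign and $v_i=u_i$ with probability $5/8$, so $\mathrm{MI}(u_i;v_i)>0.03$. The same distribution $P_0$ results from taking a hidden fair sign $\zeta_i$ and letting $u_i,v_i$ be copies of it, each flipped independently with probability $1/4$.

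A *planted model* is given by vectors $c_1,\dots,c_K\in\mathbb F_2^k$ and an injection $\iota:[K]\to[n]$. The label $I$ is uniform on $\mathbb F_2^k$. The pair $\iota(i)$ has no edge, and its variables are noisy copies, as above, of $(-1)^{\langle c_i,I\rangle}$. The other pairs are as in the null model. All these models satisfy the assumptions.

Put $z_i=E_0[\zeta_i\mid u_i,v_i]$ and $z_T=\prod_{i\in T}z_i$. The functions $z_T$ are orthogonal under $P_0$ and have norm at most one. The pooled planted distribution $P_\iota$ has density
$$\frac{P_\iota}{P_0}=E_I\prod_{i\le K}\big(1+(-1)^{\langle c_i,I\rangle}z_{\iota(i)}\big)=\sum_{T\subseteq[K]:\ \sum_{i\in T}c_i=0}z_{\iota(T)}.\tag{7}$$

For part 1, take $K=k$ and let the $c_i$ be a basis. Then $P_\iota=P_0$. Any output joins at least half of the $k$ planted pairs or leaves at least half unjoined. The pairs are disjoint, so its error is at least $k/2$ in one of the two models. One of these two events has probability at least $1/2$.

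For part 2, put $\tau=16t$, so that $K\ge\tau$. Choose each $c_i$ different from every sum of fewer than $\tau$ earlier vectors. This is possible because
$$\sum_{s<\tau}\binom{K-1}s<(eK/\tau)^\tau\le m.$$
Every nonempty $T$ in (7) then has more than $\tau$ elements.

Let $\iota$ be uniformly random, and fix a query $h$. Bessel's inequality gives $\sum_T(E_0hz_T)^2\le1$. For $|T|=s$, the mean of $|E_0hz_{\iota(T)}|$ over $\iota$ is therefore at most $\binom ns^{-1/2}$. Using $\binom ns\ge(n/s)^s$ and $s!\ge s^{s/2}$, the mean of $|E_{P_\iota}h-E_0h|$ over $\iota$ is at most
$$\sum_{\tau<s\le K}\binom Ks\binom ns^{-1/2}\le\sum_{s>\tau}(K/\sqrt n)^s\le n^{-\tau/4}=n^{-4t}.$$

Run the algorithm with the exact null answers. Its queries are independent of $\iota$. By Markov's inequality and a union bound, these answers are also valid for $P_\iota$, except with probability $p^{2t}n^{-4t}\le1/4$.

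Suppose its null error is below $K/2$ with probability at least $2/3$, since otherwise we are done. On that event it omits fewer than $K/2$ of the $n$ edges, so it joins more than $K/2$ planted pairs. Its planted error therefore exceeds $K/2$ with probability at least $2/3-1/4>1/3$, on average over $\iota$ and hence for some $\iota$. ∎

## 5 Discussion

The cost of pooling is governed by the number of interventions rather than by the number of manipulated variables. With unrestricted computation, order $\log m$ vertices are lost. When $m$ is polynomial in $p$, and in the range of Theorem 3, statistical query algorithms with resources $p^{O(t)}$ lose $t\,m^{\Theta(1/t)}$ vertices, up to constant factors. The upper bounds use $m$ only through $H(I)\le\log m$, so they also apply to larger families of interventions whose weights have small entropy.

Our assumptions are quantitative, whereas He and Geng work with exact tests and need no degree bound. For generic parameters, Mazaheri et al. obtain exact recovery, which Theorem 3 rules out for arbitrary interventions. The constants in Theorem 2 are very large, and we make no claim about the practical performance of Algorithm 2. Theorem 1 shows that Assumption 2 is not needed statistically. We do not know whether it can be removed in polynomial time.
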